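\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}

\title{Nearly Optimal Rounding for Arbitrary Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm for the following problem. Given a rational matrix $A$, a vector $x$, and for each coordinate a finite union of arcs in $\R/\Z$, move $x$ along the kernel of $A$ until every coordinate lies in its set modulo $1$. For every fixed $\eps>0$, the algorithm succeeds in polynomial time if the measures of the sets are at least $1+\eps$ times the marginals of some random basis of columns of $A$. With $1-\eps$ in place of $1+\eps$ the problem is NP-hard.

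As a consequence, for fixed $\eps$ and any integer matrix $A$, a nonnegative vector can be rounded down in polynomial time to a vector $x'$ with $Ax'$ integral, at an $\ell_1$ loss of at most $(1+\eps)\rk(A)$. This is optimal up to the factor $1+\eps$. It extends the matrix rounding theorem that Anari, Charikar, Shiragur and Sidford proved for profile maximum likelihood from row and column sums to arbitrary integer constraints. For fixed $\eps$ we also find, in polynomial time, orientations with prescribed outdegrees modulo $k$ in $2(1+\eps)k$-edge-connected graphs. Finally, we find a modulo $(2p+1)$-orientation of any $(4p+2)$-edge-connected graph with $m$ edges in time $p^{O(p)}m^{O(1)}$. This connectivity matches a recent existence theorem of Jafari and is best possible for $p\ge5$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem of \emph{rounding down}: given a nonnegative vector $x$ and an integer matrix $A$, decrease the entries of $x$ as little as possible so that $Ax$ becomes integral. The entries themselves may stay fractional. The problem appears when a convex relaxation has many variables and only certain sums of them count discrete objects. Rounding each entry to an integer can lose almost one unit per variable, and the aim is to lose only about one unit per constraint.

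Anari, Charikar, Shiragur and Sidford \cite{ACSS20} met this problem while approximating the profile maximum likelihood (PML) distribution. They showed that an $s\times t$ matrix can be rounded down in polynomial time to one with integral row and column sums, at a total loss of $O(s+t)$. Their proof goes through the theory of nowhere-zero flows. It turns into an algorithm the theorem that, in a $(3k-3)$-edge-connected bipartite graph, the degrees of a subgraph can be prescribed modulo $k$ \cite{LTWZ13,Tho14}.

Much more is known to exist than this algorithm can find. A lemma of Paat, Weismantel and Weltge \cite{PWW20} implies that a loss of one unit per row is enough for \emph{every} integer matrix $A$. Its proof rests on Olson's zero-sum theorem \cite{Ols69} and gives no efficient procedure. The method of \cite{ACSS20} uses cuts and spanning trees, and it does not apply even to the slice sums of a three-way table. For graphs, Jafari \cite{Jaf26} recently lowered the required connectivity from $3k-3$ to $2k$. We know of no earlier polynomial time algorithm for general graphs whose connectivity requirement is asymptotically below $3k$.

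In this paper we close both gaps up to a factor $1+\eps$, for any fixed $\eps>0$, with one algorithm. It solves a more general problem in which each coordinate has its own list of admissible values modulo $1$. The only hypothesis compares the measures of the lists with the matroid of $A$. There is no assumption on the sparsity, the subdeterminants or the conditioning of $A$. For the modulo $(2p+1)$-orientations in Jaeger's circular flow problem \cite{Jae88} we remove the factor $1+\eps$, and reach connectivity $4p+2$ in polynomial time for every fixed $p$.

\paragraph{Notation and basic definitions:}
Let $A\in\Q^{d\times N}$ have columns $a_1,\dots,a_N$, and let $A_S$ be the submatrix with columns in $S\subseteq[N]$. A \emph{basis} is a set of indices whose columns form a basis of the column space. The \emph{base polytope} $P(A)$ is the convex hull of the indicator vectors of bases. Thus $\alpha\in P(A)$ means that $\alpha_i=\Pr[i\in B]$ for some random basis $B$. We write $\alpha(S)=\sum_{i\in S}\alpha_i$.

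Let $\T\defeq\R/\Z$. A \emph{list} is either $\T$ or a nonempty union of finitely many disjoint closed arcs with rational endpoints. A single point counts as an arc, and so does $\T$. For real $y$ we write $y\in L$ if $y$ modulo $1$ lies in $L$. Given lists $L_1,\dots,L_N$, let $\mu_i$ be the measure of $L_i$ and $\kappa_i$ its number of arcs. Coordinate $i$ is \emph{constrained} if $L_i\ne\T$. The lists are \emph{$c$-large for $A$} if there is an $\alpha\in P(A)$ with
\[
\mu_i\ \ge\ \min\{1,\;c\,\alpha_i\}\qquad\text{for all }i\in[N].
\]
Our algorithms are not given $\alpha$. All of them are deterministic, their numerical inputs are rational, and $\size$ denotes the bit length of the input. Graphs may have parallel edges, which are listed individually.

\paragraph{Paper organization:}
Section~\ref{sec:results} states the results and compares them with earlier work. Section~\ref{sec:lev} defines the directions in which the algorithm moves. Section~\ref{sec:alg} gives the algorithm and the central part of its analysis, and Section~\ref{sec:apps} derives the applications. The remaining proofs are in the two appendices.

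\section{Results}\label{sec:results}

We first state the general theorem and then its consequences for rounding down, for graphs and for sumsets.

\paragraph{Rounding into lists:}
Our main result is the following.

\begin{theorem}[List rounding]\label{thm:main}
There is an algorithm that, given $A\in\Q^{d\times N}$, $x\in\Q^N$, $\eps\in(0,1]$ and lists that are $(1+\eps)$-large for $A$, returns $y\in\Q^N$ with
\[
Ay=Ax\qquad\text{and}\qquad y_i\in L_i\ \text{ for all }i.
\]
It runs in time $\poly(\size)\cdot(2M/\eps)^{O(1/\eps)}$, where $M=\sum_i\kappa_i$. If every arc has length at least $\delta$, then such a $y$ can be found in time $\poly(\size)\cdot\big(\ln(3N)/(\eps\delta)\big)^{O(1/\eps)}$.
\end{theorem}

The constant $1$ is the point at which the complexity of the problem changes.

\begin{prop}[Hardness]\label{prop:hard}
For every rational $\eps\in(0,1/2]$, it is NP-hard to decide whether such a $y$ exists when the lists are only assumed to be $(1-\eps)$-large.
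\end{prop}

\paragraph{Rounding down:}
Taking each list to be a single arc, we obtain a constructive form of the bound that follows from \cite{PWW20}.

\begin{theorem}[Rounding down]\label{thm:down}
There is an algorithm that, given $A\in\Z^{d\times N}$, $x\in\Q_{\ge0}^N$ and $\eps\in(0,1]$, runs in time $\poly(\size)\cdot(2N/\eps)^{O(1/\eps)}$ and returns $x'$ with $0\le x'\le x$, $Ax'\in\Z^d$ and
\[
\sum_{i\in S}(x_i-x_i')\ \le\ (1+\eps)\rk(A_S)\qquad\text{for every }S\subseteq[N].
\]
\end{theorem}

For the row and column sums of an $s\times t$ matrix the total loss is at most $(1+\eps)(s+t-1)$. For the slice sums of an $n_1\times\dots\times n_q$ table it is at most $(1+\eps)(n_1+\dots+n_q-q+1)$. Any other family of sums of entries can be treated in the same way.

The bound is optimal up to the factor $1+\eps$, already for row and column sums. Put the value $1-\theta$, for a small $\theta>0$, on the edges of a spanning tree of $K_{s,t}$, and put $0$ elsewhere. The support of a nonzero rounded matrix would have a leaf, and the sum at that leaf would lie strictly between $0$ and $1$. So the whole mass $(1-\theta)(s+t-1)$ is lost.

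\paragraph{Orientations and flows:}
A \emph{modulo $k$-orientation} of a graph is one in which outdegree and indegree agree modulo $k$ at every vertex.

\begin{theorem}[Orientations]\label{thm:orient}
Let $G=(V,E)$ be a graph with at least two vertices and with $m$ edges.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $k\ge2$ and $\eps\in(0,1]$, and suppose that $G$ has edge connectivity at least $2(1+\eps)k$. Given $f:V\to\Z_k$ with $\sum_v f(v)\equiv m \pmod k$, an orientation with outdegrees congruent to $f$ modulo $k$ can be found in time $m^{O(1)}(k\ln(3m)/\eps)^{O(1/\eps)}$.
\item If $p\ge1$ and $G$ is $(4p+2)$-edge-connected, a modulo $(2p+1)$-orientation can be found in time $p^{O(p)}m^{O(1)}$.
\end{enumerate}
\end{theorem}

Since $k\le m$, the time in (a) is polynomial in $m$ for fixed $\eps$, whatever the value of $k$. The choice $\eps=1/(2k)$ covers connectivity $2k+1$ in time $k^{O(k)}m^{O(1)}$. The connectivity in (b) cannot be lowered when $p\ge5$, because there are $(4p+1)$-edge-connected graphs with no such orientation \cite{HLWZ18}.

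Lists with several arcs let us forbid arbitrary flow values, for prime and composite moduli alike. The \emph{boundary} of $z\in\Z_k^E$ in a directed graph is its outflow minus its inflow at each vertex.

\begin{theorem}[Forbidden values]\label{thm:forbid}
Let $G$ be a $\lambda$-edge-connected graph with $m$ edges and a fixed orientation, and let $k\ge2$ and $\eps\in(0,1]$. Suppose that each edge has at most $\big(\frac12-\frac{1+\eps}{\lambda}\big)k$ forbidden values in $\Z_k$. Given $\beta\in\Z_k^V$ with sum zero, a vector $z\in\Z_k^E$ with boundary $\beta$ and no forbidden value can be found in time $m^{O(1)}(k\ln(3m)/\eps)^{O(1/\eps)}$.
\end{theorem}

For even $k$ the constant $\frac12$ cannot be increased, since forbidding the odd residues forces an even boundary.

\paragraph{Sumsets:}
Letting $\eps$ tend to $0$ gives an existence theorem with no slack.

\begin{cor}[Covering by linear maps]\label{cor:kneser}
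Let $A$ and $x$ be rational, let $\alpha\in P(A)$, and let $L_i\subseteq\T$ be nonempty closed sets of measure at least $\alpha_i$. Then some $y\in\R^N$ satisfies $Ay=Ax$ and $y_i\in L_i$ for all $i$. In particular, if $A\in\Z^{d\times N}$ has rank $d$, then $A$ maps $L_1\times\dots\times L_N$ onto $\T^d$.
\end{cor}

We have no polynomial time algorithm for $\eps=0$, and our running times are exponential in $1/\eps$. In particular, we do not cover arbitrary residues $f$ at connectivity exactly $2k$. We leave open whether the time can be made polynomial in $1/\eps$.

\subsection{Related work}

Theorem~\ref{thm:down} generalizes the matrix rounding theorem of \cite{ACSS20}. Later work on PML \cite{CJSS22} avoids that theorem by also allowing swaps of mass between entries. Our results concern the rounding problem itself and do not improve the approximation factor for PML.

Jaeger \cite{Jae88} conjectured that $4p$-edge-connected graphs have modulo $(2p+1)$-orientations. Thomassen \cite{Tho12} proved that some connectivity depending on $p$ suffices, and \cite{LTWZ13} reduced it to $6p$. The conjecture was refuted for $p\ge3$ in \cite{HLWZ18}. Jafari \cite{Jaf26} proved that $k$ edge-disjoint spanning trees suffice to prescribe outdegrees modulo $k$, and deduced the bound $4p+2$; see also Naserasr \cite{Nas26}. The existence of the orientations in Theorem~\ref{thm:orient} is therefore known, and our contribution there is the algorithm. Our proofs do not use these existence theorems.

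When $A$ is a single row of ones, Corollary~\ref{cor:kneser} is the covering case of Kneser's inequality on the circle \cite{Kne56}. Images of product sets under linear maps over $\mathbb F_p$ were studied in \cite{HKK15}, and the recent proof of the additive basis conjecture \cite{ABC26} gives a covering theorem in that setting.

Several of our tools are borrowed. Rescaling vectors to prescribe their leverage scores goes back to Barthe \cite{Bar98} and Forster \cite{For02}, and repeatedly reweighting a vector whose score is too large appears in \cite{CLM15}. Moving a pivot coordinate and compensating by least squares resembles the Gram--Schmidt walk \cite{BDGL18}. Acting only on violated constraints resembles the Moser--Tardos algorithm \cite{MT10}. Processing weights in blocks of decreasing scale is used for approximate equilibria in \cite{CFGS11}, and our periodic gaps are in the spirit of Baker's layering \cite{Bak94}. The rule for choosing signs is a standard product potential, as in \cite{CMS07}.

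\subsection{Overview of techniques}

We give each coordinate $i$ a weight $r_i$ so that its leverage score $\ell_i$ is slightly less than $\mu_i$. While some coordinate $i$ is outside its list, we take a small step along a kernel direction $v^i$, and we call $i$ the \emph{pivot} of the step. It helps to think of the signs of the steps as random.

Termination follows from a maximum principle. Let $n_i$ count the steps with pivot $i$, and let $j$ maximize $r_jn_j$. Then at least a $1-\ell_j$ fraction of the squared movement of coordinate $j$ comes from its own steps, and all of these start outside $L_j$. A long martingale on the circle makes only about a $1-\mu_j$ fraction of its squared movement outside $L_j$. As $\ell_j<\mu_j$, the walk of coordinate $j$ must be short.

This bounds the number of steps in terms of the ratio between the largest and smallest weights, which can be exponential in the input size. That ratio is the main obstacle to an efficient algorithm. We overcome it by showing that the slack $\eps$ lets us exclude periodic intervals of values for $\log r_i$ and still meet all the bounds on leverage scores. The weights then fall into levels, with a moderate ratio inside a level and a large ratio between levels. We treat the levels from heaviest to lightest. The maximum principle also shows that lighter levels barely disturb a coordinate that is already finished, so no level is visited twice.

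\section{Leverage Scores and Kernel Directions}\label{sec:lev}

In this section and the next, $A$ is an integer matrix of full row rank $d\ge1$. We can arrange this by clearing denominators and deleting dependent rows, which preserves the kernel. The case $A=0$ is trivial.

For positive weights $r_1,\dots,r_N$, define the matrix $H$, the \emph{leverage scores} $\ell_i$ and the \emph{directions} $v^i\in\R^N$ by
\[
H\defeq\sum_{i}\frac{a_ia_i^\top}{r_i},\qquad
\ell_i\defeq\frac{a_i^\top H^{-1}a_i}{r_i},\qquad
v^i_j\defeq\mathbf 1[i=j]-\frac{a_j^\top H^{-1}a_i}{r_j}.
\]

\begin{lemma}\label{lem:dir}
For all $i,j$ we have $Av^i=0$, $v^i_i=1-\ell_i\in[0,1]$ and $|v^i_j|\le\sqrt{r_i/r_j}$. Moreover,
\begin{equation}\label{eq:row}
\sum_i\frac{(v^i_j)^2}{r_i}=\frac{1-\ell_j}{r_j}\qquad\text{for every }j.
\end{equation}
\end{lemma}

\begin{proof}
First, $Av^i=a_i-HH^{-1}a_i=0$. Let $\tilde A$ have columns $a_i/\sqrt{r_i}$, so that $H=\tilde A\tilde A^\top$. Then $Q=I-\tilde A^\top H^{-1}\tilde A$ is an orthogonal projection, and $v^i_j=Q_{ij}\sqrt{r_i/r_j}$. The other claims follow from $\sum_iQ_{ij}^2=Q_{jj}=1-\ell_j\le1$.
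\end{proof}

\begin{lemma}[Maximum principle]\label{lem:max}
Consider a sequence of steps of which exactly $n_i$ have pivot $i$ and displacement $\pm hv^i$. Let $Z=\max_ir_in_i$. Let
\[
X_j=h^2\sum_in_i(v^i_j)^2\qquad\text{and}\qquad X_j'=h^2n_j(1-\ell_j)^2
\]
be the squared movement of coordinate $j$ over all steps and over the steps with pivot $j$, respectively. Then $X_j\le h^2Z/r_j$ for every $j$. If $r_jn_j=Z$, then $X_j'\ge(1-\ell_j)X_j$.
\end{lemma}

\begin{proof}
Since $n_i\le Z/r_i$, equation \eqref{eq:row} gives $X_j\le h^2Z(1-\ell_j)/r_j$. This proves the first claim. If $r_jn_j=Z$, the right side equals $h^2n_j(1-\ell_j)$, and multiplying by $1-\ell_j$ proves the second.
\end{proof}

\section{Algorithm and Proof of Theorem~\ref{thm:main}}\label{sec:alg}

We first treat lists whose arcs are not too short on average.

\begin{theorem}\label{thm:general}
Let $\eps$ and $\delta$ be reciprocals of positive integers. Suppose that the lists are $(1+\eps)$-large for $A$ and that $\mu_i\ge\delta\kappa_i$ for every constrained $i$. Then Algorithm~\ref{alg:main} returns $y$ with $Ay=Ax$ and $y_i\in L_i$ for all $i$, in time $\poly(\size)\cdot\big(\ln(3N)/(\eps\delta)\big)^{O(1/\eps)}$.
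\end{theorem}

Theorem~\ref{thm:main} follows by fixing the coordinates with very small lists in advance; see Appendix~\ref{app:main}. The algorithm uses the parameters
\begin{equation}\label{eq:par}
\rho=\frac{\eps\delta}{32},\qquad \Lambda=\lceil\log_2 3N\rceil,\qquad g=\frac{160\Lambda^2}{\rho^6},\qquad R=(2g)^{8/\eps},\qquad h=\frac1R .
\end{equation}
For constrained $i$, let $L_i'$ be obtained from $L_i$ by cutting length $\rho$ from both ends of every arc. Let $L_i''$ be obtained by cutting length $2\rho$. Arcs that are too short disappear, and the others remain closed. Let $\nu_i$ be the measure of $L_i''$.

\begin{algorithm}[H]
\caption{$\mathrm{ListRound}(A,x,L,\eps,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\State For constrained $i$, compute $L_i'$, $L_i''$ and $\tau_i=(1-\eps/4)\mu_i$. \Comment{Step 1}
\State Compute weights and levels $(r_i,b_i)_{i\in[N]}=\mathrm{GappedScaling}(A,\tau,\eps/2,g)$. \Comment{Step 2}
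\State Compute the directions $v^i$ for these weights and set $y=x$.
\For{each level $b$, in decreasing order} \Comment{Step 3}
\While{some constrained $i$ has $b_i=b$ and $y_i\notin L_i'$}
\State Choose $\sigma\in\{\pm1\}$ as in Section~\ref{sec:walk} and set $y\gets y+\sigma hv^i$.
\EndWhile
\EndFor
\State Return $y$.
\end{algorithmic}
\end{algorithm}

We state one lemma for each step and then combine them.

\begin{lemma}[Trimming]\label{lem:trim}
Let $\alpha\in P(A)$ witness that the lists are $(1+\eps)$-large, and let $i$ be constrained. Then
\[
\tau_i\ge(1+\eps/2)\alpha_i,\qquad \tau_i\ge\delta/2,\qquad \nu_i\ge\tau_i+\rho.
\]
Every point within distance $\rho$ of $L_i''$ lies in $L_i'$, and every point within distance $\rho$ of $L_i'$ lies in $L_i$.
\end{lemma}

\begin{proof}
As $\mu_i<1$, we have $\mu_i\ge(1+\eps)\alpha_i$. The first inequality then follows from $(1+\eps)(1-\eps/4)\ge1+\eps/2$, and the second from $\mu_i\ge\delta$. Next, $\nu_i\ge\mu_i-4\rho\kappa_i\ge(1-\eps/8)\mu_i$, so $\nu_i-\tau_i\ge\eps\delta/8\ge\rho$. The last sentence holds by construction.
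\end{proof}

\begin{lemma}[Scaling with gaps]\label{lem:scale}
Let $1/\eta\ge1$ and $g\ge2$ be integers. Suppose that for some $\alpha\in P(A)$ and $\tau_0>0$, the rational thresholds satisfy $\tau_i\ge\max\{(1+\eta)\alpha_i,\tau_0\}$ for all constrained $i$. Then $\mathrm{GappedScaling}(A,\tau,\eta,g)$ runs in time $\poly(\size,1/\eta,1/\tau_0,\log g)$ and returns rational weights $r_i>0$ and integer levels $b_i\ge0$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item $\ell_i\le\tau_i$ for every constrained $i$;
\item $r_i/r_j\le(2g)^{4/\eta}$ whenever $b_i=b_j$;
\item $r_j/r_i\ge g^{\,b_j-b_i}$ whenever $b_j>b_i$.
\end{enumerate}
\end{lemma}

The procedure and its analysis are in Appendix~\ref{app:scale}. By Lemma~\ref{lem:trim} it applies in Step 2, where the bound in (ii) equals $R$. For every constrained $i$ we obtain
\begin{equation}\label{eq:slack}
1-\ell_i\ \ge\ \nu_i-\ell_i\ \ge\ \rho .
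\end{equation}

\begin{lemma}[The walk]\label{lem:walk}
Step 3 updates $y$ at most $20N\Lambda R^3/\rho^4$ times. When it ends, $y_i\in L_i$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Each update preserves $Ay$ by Lemma~\ref{lem:dir}, so the output is correct by Lemma~\ref{lem:walk}. The directions are rational, and their bit length is polynomial in the running time of Step 2. Every iterate is $x$ plus $h$ times an integer combination of directions. The sign rule below maintains $3N$ products, each of which gains one rational factor per update. Hence the total time is polynomial in $\size$ and $R$. Finally, $R=(\Lambda/(\eps\delta))^{O(1/\eps)}$ by \eqref{eq:par}.
\end{proof}

\subsection{The sign rule and proof of Lemma~\ref{lem:walk}}\label{sec:walk}

We use the following deterministic substitute for martingale concentration.

\begin{lemma}\label{lem:sign}
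Suppose that in each round $t$ we see $K$ numbers $c_{t,1},\dots,c_{t,K}\in[-\frac12,\frac12]$, which may depend on the past, and then choose $\sigma_t\in\{\pm1\}$. We can choose the signs so that, after every round and for every $a\in[K]$,
\[
\sum_t\sigma_tc_{t,a}\ \le\ \sum_tc_{t,a}^2+\ln K .
\]
\end{lemma}

\begin{proof}
Maintain the positive products $W_a=\prod_t(1+\sigma_tc_{t,a})$ over the past rounds. In a new round $t$, choose $\sigma_t$ so that $\sigma_t\sum_aW_ac_{t,a}\le0$. Then $\sum_aW_a$ never increases, so each $W_a$ is at most $K$. Take logarithms and use $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$.
\end{proof}

Next we attach a test function to each constrained coordinate $j$. The function $F_j(z)=\int_0^z(\mathbf 1_{L_j''}-\nu_j)$ is $1$-periodic. Let $U_j$ be an antiderivative of $F_j-\int_0^1F_j$. Then $U_j$ is $1$-periodic, its derivative is continuous and piecewise linear with rational data, and
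\[
U_j''=\mathbf 1_{L_j''}-\nu_j\quad\text{almost everywhere}.
\]
Since $|U_j''|\le1$ and $U_j'$ vanishes somewhere, $|U_j'|\le1$. Hence any two values of $U_j$ differ by at most $1$. Taylor's formula with integral remainder gives
\begin{align}
U_j(z+u)-U_j(z)&\le uU_j'(z)+\tfrac12(1-\nu_j)u^2&&\text{for all }z,u,\label{eq:any}\\
U_j(z+u)-U_j(z)&= uU_j'(z)-\tfrac12\nu_ju^2&&\text{if }z\notin L_j'\text{ and }|u|\le\rho.\label{eq:own}
\end{align}
For \eqref{eq:own} we used that the segment from $z$ to $z+u$ misses $L_j''$, by Lemma~\ref{lem:trim}.

\paragraph{The sign rule:}
We call the iteration of the outer loop for level $b$ \emph{phase $b$}. We use a single run of Lemma~\ref{lem:sign} over all phases, with three sequences for each coordinate, so that $K=3N$ and $\ln K\le\Lambda$. For a step with pivot $i$ in phase $b$, put $u=hv^i$. The three sequences of coordinate $j$ receive
\[
\begin{cases}
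\big(\frac\rho4U_j'(y_j)u_j,\ 0,\ 0\big)&\text{if $j$ is constrained and }b_j=b,\\[2pt]
\big(0,\ \frac{2\Lambda}\rho u_j,\ -\frac{2\Lambda}\rho u_j\big)&\text{if $j$ is constrained and }b_j>b,\\[2pt]
(0,0,0)&\text{otherwise.}
\end{cases}
\]
These numbers lie in $[-\frac12,\frac12]$ by Lemmas~\ref{lem:dir} and~\ref{lem:scale}. Indeed, in the first case $|u_j|\le h\sqrt R\le1$. In the second case $|u_j|\le h\le1/g\le\rho/(4\Lambda)$.

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Fix a phase $b$, and let $r^{(b)}$ be the largest weight at level $b$. At any moment of this phase, let $n_i$ count the steps with pivot $i$ made so far in the phase, and let $Z=\max_ir_in_i$. We claim that
\begin{equation}\label{eq:Z}
h^2Z\ \le\ \frac{20\Lambda}{\rho^4}\,r^{(b)} .
\end{equation}

We may assume $Z>0$. Choose $j$ with $r_jn_j=Z$. Then $j$ has been a pivot in this phase, so it is constrained and $b_j=b$. Define $X_j$ and $X_j'$ as in Lemma~\ref{lem:max}. Let $Y$ be the sum of $\sigma U_j'(y_j)u_j$ over the steps of the phase so far, where $y_j$ is the value just before each step. The first sequence of $j$ is zero outside this phase. So Lemma~\ref{lem:sign} and $|U_j'|\le1$ give $\frac\rho4Y\le\frac{\rho^2}{16}X_j+\Lambda$, that is,
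\[
Y\le\frac\rho4X_j+\frac{4\Lambda}\rho .
\]
A step with pivot $j$ starts outside $L_j'$ and moves $y_j$ by at most $h\le\rho$, so \eqref{eq:own} applies to it. We apply \eqref{eq:any} to the other steps. The total change of $U_j(y_j)$ is at least $-1$, so summing gives
\[
-1\ \le\ Y+\tfrac12(1-\nu_j)(X_j-X_j')-\tfrac12\nu_jX_j'
\ =\ Y+\tfrac12\big((1-\nu_j)X_j-X_j'\big).
\]
By Lemma~\ref{lem:max} and \eqref{eq:slack}, $(1-\nu_j)X_j-X_j'\le-(\nu_j-\ell_j)X_j\le-\rho X_j$. Therefore
\[
-1\le\frac{4\Lambda}\rho-\frac\rho4X_j,\qquad\text{and so}\qquad X_j\le\frac{20\Lambda}{\rho^2}.
\]
On the other hand, $X_j\ge X_j'\ge h^2n_j\rho^2$ by \eqref{eq:slack}. Since $Z=r_jn_j$ and $r_j\le r^{(b)}$, this proves \eqref{eq:Z}.

Every $i$ at level $b$ has $r_i\ge r^{(b)}/R$. So \eqref{eq:Z} gives $n_i\le Z/r_i\le20\Lambda R^3/\rho^4$ at all times. Each coordinate is a pivot in at most one phase, which proves the bound on the number of updates.

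Finally, let $j$ be any constrained coordinate. At the end of phase $b_j$ we have $y_j\in L_j'$. By Lemma~\ref{lem:max}, inequality \eqref{eq:Z} and Lemma~\ref{lem:scale}(iii), the squared movement of $j$ in a later phase $b<b_j$ is at most $20\Lambda\rho^{-4}g^{-(b_j-b)}$. Summed over all later phases, it is at most
\[
\frac{40\Lambda}{\rho^4g}=\frac{\rho^2}{4\Lambda}.
\]
Let $\Delta$ be the net change of $y_j$ after phase $b_j$. Lemma~\ref{lem:sign}, applied to the second and third sequences of $j$, gives
\[
\frac{2\Lambda}\rho|\Delta|\ \le\ \frac{4\Lambda^2}{\rho^2}\cdot\frac{\rho^2}{4\Lambda}+\Lambda\ =\ 2\Lambda .
\]
Thus $|\Delta|\le\rho$, and the final value of $y_j$ lies in $L_j$ by Lemma~\ref{lem:trim}.
\end{proof}

\section{Algorithms and Proofs of Theorems~\ref{thm:down}, \ref{thm:orient} and~\ref{thm:forbid}}\label{sec:apps}

Two of the applications begin by selecting a set of columns on which the lists will be large. The selection is a standard polymatroid computation.

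\begin{lemma}[\cite{Edm70,GLS88}]\label{lem:poly}
Given $A$ and $u\in\Q_{\ge0}^N$, we can compute in polynomial time a vector $0\le\alpha\le u$ and a set $F\subseteq[N]$ such that $\alpha(S)\le\rk(A_S)$ for all $S$, $\alpha_i=u_i$ for all $i\notin F$, and $\alpha|_F\in P(A_F)$.
\end{lemma}

\begin{proof}
Start with $\alpha=0$. Raise each coordinate in turn as far as $\alpha\le u$ and the rank inequalities allow. This takes one submodular minimization per coordinate \cite{GLS88}, and all values have the same common denominator as $u$. A coordinate that stops below $u_i$ lies in a tight set, meaning a set $S$ with $\alpha(S)=\rk(A_S)$, and this set stays tight. Let $F$ be the union of the tight sets found. By submodularity $F$ is tight. Edmonds' theorem \cite{Edm70} says that $P(A_F)$ consists of the nonnegative vectors that satisfy all rank inequalities on $F$, with equality for $F$ itself.
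\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:down}]
Apply Lemma~\ref{lem:poly} with $u=x/(1+\eps)$, and set $x_i'=0$ for $i\notin F$. For $i\in F$ let
\[
I_i=[\,x_i-(1+\eps)\alpha_i,\ x_i\,]\subseteq[0,x_i],
\]
and let $L_i$ be the image of $I_i$ in $\T$. These lists are $(1+\eps)$-large for $A_F$. Theorem~\ref{thm:main}, applied to $A_F$ and the zero vector, returns $y\in\ker A_F$ with $y_i\in L_i$. For $i\in F$ choose $x_i'\in I_i$ with $x_i'-y_i\in\Z$. Then $Ax'=A_F(x'|_F-y)$ is integral. For every $i\in[N]$ we have $0\le x_i-x_i'\le(1+\eps)\alpha_i$, and summing over $S$ gives the bound on the loss.
\end{proof}

\subsection{Flows and orientations}

From now on $A$ is the incidence matrix of a directed graph. The column of an edge has $+1$ at its tail and $-1$ at its head, so $Az$ is the boundary of $z$. If the graph is connected, the bases are its spanning trees.

A $\lambda$-edge-connected graph has a point $\alpha\in P(A)$ with
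\begin{equation}\label{eq:nw}
\alpha_e\le2/\lambda\qquad\text{for every edge }e.
\end{equation}
To see this, double every edge. The result is $2\lambda$-edge-connected and hence contains $\lambda$ edge-disjoint spanning trees \cite{NW61}. Choose one of them uniformly at random.

\begin{lemma}\label{lem:flow}
Let $G$ be a connected directed graph with $m$ edges, let $k\ge2$ and $\eps\in(0,1]$, and let $\beta\in\Z_k^V$ have sum zero. For each edge let $S_e\subseteq\Z_k$, and let $c_e$ be the number of residues $a$ with $a,a+1\in S_e$. Suppose that $c_e\ge\max\{1,(1+\eps)k\alpha_e\}$ for some $\alpha\in P(A)$ and all $e$. Then a vector $z\in\prod_eS_e$ with boundary $\beta$ can be found in time $m^{O(1)}(k\ln(3m)/\eps)^{O(1/\eps)}$.
\end{lemma}

\begin{proof}
Lift $\beta$ to an integer vector with sum zero. As $G$ is connected, there is a rational $x$ with $Ax=\beta/k$. Let $L_e$ be the union of the arcs $[a/k,(a+1)/k]$ over all $a$ with $a,a+1\in S_e$. It has measure $c_e/k$, and its maximal arcs have length at least $1/k$. Theorem~\ref{thm:main} with $\delta=1/k$ returns $y$ with $A(ky)=\beta$ and $y_e\in L_e$. Both $\lfloor ky_e\rfloor$ and $\lceil ky_e\rceil$ then lie in $S_e$ modulo $k$. By the integrality of network flows, one maximum flow computation gives an integer vector $z$ with $Az=\beta$ and $\lfloor ky\rfloor\le z\le\lceil ky\rceil$.
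\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forbid}]
Let $S_e$ be the set of allowed values. A forbidden value rules out at most two residues $a$, so $c_e\ge2(1+\eps)k/\lambda$. In particular the integer $c_e$ is positive. Now apply Lemma~\ref{lem:flow} and \eqref{eq:nw}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orient}(a)]
Fix any orientation, and let $f_0$ be its vector of outdegrees. Reversing the edges indicated by $z\in\{0,1\}^E$ gives the outdegrees $f_0-Az$. Apply Lemma~\ref{lem:flow} with $S_e=\{0,1\}$ and $\beta=f_0-f$. Its hypothesis holds because $(1+\eps)k\alpha_e\le1\le c_e$ by \eqref{eq:nw}.
\end{proof}

For part (b) we use Lov\'asz's splitting-off theorem \cite{Lov79}. To split off two edges $uv$ and $vw$ at $v$ is to replace them by an edge $uw$. Suppose that $v$ has positive even degree and that at least $\lambda\ge2$ edges leave each nonempty proper subset of $V\setminus\{v\}$. The theorem says that some pair of edges at $v$ can be split off so that this cut condition is preserved. We can find such a pair in polynomial time by testing all pairs with minimum cut computations.

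\begin{proof}[Proof of TheTheorem~\ref{thm:orient}(b)]
Let $k=2p+1$, so that $G$ is $2k$-edge-connected. The \emph{imbalance} of a vertex is its outdegree minus its indegree. We recurse on the number of vertices. Loops are oriented arbitrarily and removed, and a graph with one vertex needs no work.

Suppose first that some vertex $v$ has even degree. Split off all its edges in pairs as above and delete $v$. The remaining graph is $2k$-edge-connected or has one vertex. Orient it recursively, and replace each new edge $u\to w$ by $u\to v\to w$. Then $v$ has imbalance zero, and the other imbalances are unchanged.

Otherwise all degrees are odd, and hence at least $2k+1$. Fix a reference orientation with incidence matrix $A$, and apply Lemma~\ref{lem:poly} with $u_e=2/(2k+1)$. Since $u(E)\ge|V|>\rk(A)$, the set $F$ is nonempty. Let $G'$ be a component of $(V,F)$ that contains an edge, and let $A'$ be its incidence matrix. The restriction of $\alpha$ to $G'$ lies in $P(A')$, and
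\[
\Big(1+\frac1{2k}\Big)k\,\alpha_e\le1\qquad\text{for every edge $e$ of }G'.
\]
So Lemma~\ref{lem:flow} applies to $G'$ with $S_e=\{0,1\}$ and $\eps=1/(2k)$.

Contract $G'$ to one vertex, which creates no smaller cuts, and orient the contracted graph recursively. Return to $G$, giving the edges with both ends in $G'$ their reference orientation. Modulo $k$, all vertices outside $G'$ now have imbalance zero, and the vector $\gamma$ of imbalances on $G'$ has sum zero. Since $k$ is odd, Lemma~\ref{lem:flow} gives a $0/1$ vector $z$ on the edges of $G'$ with $2A'z\equiv\gamma\pmod k$. Reversing the edges with $z_e=1$ subtracts $2A'z$ from the imbalances and produces a modulo $k$-orientation.

The recursion has depth less than $|V|$ and never increases the number of edges. The total time is therefore $m^{O(1)}(k\ln(3m))^{O(k)}$. This is $p^{O(p)}m^{O(1)}$, because $(\ln n)^t\le t^tn$ for all integers $n,t\ge1$.
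\end{proof}

\appendix

\section{Remaining Proofs from Section~\ref{sec:alg}}

We first construct the weights and then remove the assumption on arc lengths.

\subsection{Scaling with gaps and proof of Lemma~\ref{lem:scale}}\label{app:scale}

Let $q=1+\eta/4$, let $\Gamma$ be the least integer with $q^\Gamma\ge g$, and let $D=4\Gamma/\eta$. The procedure keeps an integer counter $t_i$ for every coordinate. The counter determines the level and the weight by
\[
b_i=\lfloor t_i/D\rfloor,\qquad r_i=q^{\,t_i+\Gamma b_i}.
\]
Thus an increment of $t_i$ normally multiplies $r_i$ by $q$, and every $D$th increment also carries it across a gap.

\begin{algorithm}[H]
\caption{$\mathrm{GappedScaling}(A,\tau,\eta,g)$}
\begin{algorithmic}[1]
\State Set $t_i=0$ for all $i\in[N]$.
\While{some constrained $i$ has $\ell_i>\tau_i$ under the current weights}
\State Set $t_i\gets t_i+1$.
\EndWhile
\State Return $(r_i,b_i)_{i\in[N]}$.
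\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Property (i) is the stopping condition. If $b_i=b_j$, then $|t_i-t_j|<D$, and so
\[
r_i/r_j\le(q^\Gamma)^{4/\eta}\le(2g)^{4/\eta}.
\]
If $b_j>b_i$, then $t_j>t_i$, and so $r_j/r_i\ge q^{\Gamma(b_j-b_i)}\ge g^{\,b_j-b_i}$. This proves (ii) and (iii). We bound the number of increments by estimating $\det H$ from both sides.

An increment replaces $r_i$ by some $r_i'\ge qr_i$. By the matrix determinant lemma, it multiplies $\det H$ by
\[
1-\ell_i\Big(1-\frac{r_i}{r_i'}\Big)\ \le\ \exp\Big(-\tau_i\,\frac{q-1}q\Big).
\]
Initially $H=AA^\top$. Hence at all times
\begin{equation}\label{eq:detup}
\ln\det H\ \le\ \ln\det(AA^\top)-\frac{q-1}q\sum_i\tau_it_i .
\end{equation}
Here and below the sums run over the constrained coordinates, since the others keep $t_i=0$ and $r_i=1$.

Because $A$ is integral, the Cauchy--Binet formula gives, for every basis $B$,
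\[
\det H\ \ge\ \det(A_B)^2\prod_{i\in B}r_i^{-1}\ \ge\ \prod_{i\in B}r_i^{-1}.
\]
The gaps enlarge each exponent by only a small factor, as $t_i+\Gamma b_i\le(1+\Gamma/D)t_i=qt_i$. Thus $\ln r_i\le q(q-1)t_i$. Taking logarithms and averaging over a random basis with marginals $\alpha$, we obtain
\begin{equation}\label{eq:detlow}
\ln\det H\ \ge\ -\sum_i\alpha_i\ln r_i\ \ge\ -q(q-1)\sum_i\alpha_it_i .
\end{equation}

Since $\eta\le1$, we have $1+\eta-q^2\ge7\eta/16$ and $q(1+\eta)\le5/2$. Therefore
\[
\frac{\tau_i}q-q\alpha_i\ \ge\ \tau_i\,\frac{1+\eta-q^2}{q(1+\eta)}\ \ge\ \frac{\eta\tau_0}6 .
\]
Comparing \eqref{eq:detup} with \eqref{eq:detlow} now gives
\[
\sum_it_i\ \le\ \frac{24\ln\det(AA^\top)}{\eta^2\tau_0},
\]
which is polynomial in $\size$, $1/\eta$ and $1/\tau_0$. Every weight is an integer power of $q$ with exponent at most $2t_i$. So all weights and leverage scores are rationals of polynomial bit length, and they can be computed exactly in polynomial time.
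\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Decreasing $\eps$ and $\delta$ by a factor of at most $2$, we may assume that they are reciprocals of integers. If all arcs have length at least $\delta$, Theorem~\ref{thm:general} applies directly and gives the second running time.

For the first running time, let $\alpha$ witness that the lists are $(1+\eps)$-large, and let
\[
J=\{i:\mu_i<\eps/(4N)\}.
\]
For $i\in J$ we have $\alpha_i\le\mu_i$, so $\alpha(J)\le\eps/4$. A random basis with marginals $\alpha$ therefore avoids $J$ with probability at least $1-\eps/4$. In particular, the columns outside $J$ span the column space of $A$. Conditioning on this event gives a point $\alpha'\in P(A_{[N]\setminus J})$ with
\[
(1+\eps/2)\alpha_i'\ \le\ \frac{1+\eps/2}{1-\eps/4}\,\alpha_i\ \le\ (1+\eps)\alpha_i .
\]
So the lists outside $J$ are $(1+\eps/2)$-large for $A_{[N]\setminus J}$.

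For each $i\in J$, fix $y_i$ at an endpoint of an arc of $L_i$. Solve the linear system
\[
A_{[N]\setminus J}\,\tilde x=Ax-\sum_{i\in J}y_ia_i .
\]
Every $i\notin J$ satisfies $\mu_i\ge\delta'\kappa_i$ with $\delta'=\eps/(4NM)$. Theorem~\ref{thm:general}, applied to $A_{[N]\setminus J}$ and $\tilde x$ with parameters $\eps/2$ and $\delta'$, supplies the other coordinates of $y$. Since $N\le M$, the time is $\poly(\size)\cdot(2M/\eps)^{O(1/\eps)}$. \qed

\section{Remaining Proofs from Section~\ref{sec:results}}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We reduce from $3$-colorability. Given a graph, orient it arbitrarily and introduce a variable $y_v$ for each vertex and a variable $y_e$ for each edge. Let $x=0$, and let $A$ encode the equations $y_e-y_u+y_v=0$ for $e=(u,v)$. Set
\[
L_v=\{0,\tfrac13,\tfrac23\},\qquad L_e=[\eps/2,\,1-\eps/2].
\]
The edge columns form a basis, and its indicator vector shows that these lists are $(1-\eps)$-large. When $y_u$ and $y_v$ lie in their lists, $y_u-y_v\in L_e$ holds exactly when $y_u$ and $y_v$ differ modulo $1$. So a solution exists exactly when the graph is $3$-colorable.
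\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kneser}]
For $n\ge1$, let $L_i^{(n)}$ be the union of the arcs $[a/n,(a+1)/n]$, $a\in\Z$, at distance at most $1/n$ from $L_i$. This is a list. It contains the closed $1/n$-neighborhood of $L_i$ and is contained in the closed $2/n$-neighborhood. If it is not all of $\T$, the complement of $L_i$ has a component of length more than $2/n$, and $L_i^{(n)}$ covers length at least $2/n$ of that component. Hence $L_i^{(n)}$ has measure at least $\min\{1,\alpha_i+2/n\}$. As $\alpha_i\le1$, these lists are $(1+1/n)$-large.

Theorem~\ref{thm:main} gives points $y^{(n)}\in x+\ker A$ with $y_i^{(n)}\in L_i^{(n)}$. Since $\ker A$ is a rational subspace, the image of $x+\ker A$ in $\T^N$ is compact. A subsequence of the $y^{(n)}$ therefore converges modulo $\Z^N$ to the image of some $y\in x+\ker A$. As the sets $L_i$ are closed, $y_i\in L_i$ for all $i$.

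If $A$ is integral and has rank $d$, this shows that the image of $L_1\times\dots\times L_N$ contains every rational point of $\T^d$. The image is compact, so it equals $\T^d$.
\end{proof}

\end{document}
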